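# Accelerated convergence of the modified Polak–Ribière–Polyak method with inexact line search on convex functions of two variables

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how inaccurate the line search of the three-term modified Polak–Ribière–Polyak (MPRP) method may be before the method loses its advantage over steepest descent. We find a sharp threshold for convex functions of two variables with a Lipschitz gradient and bounded level sets. If the steps satisfy the strong Wolfe conditions with curvature parameter $\sigma<1/2$, then both the error in the function value and the smallest gradient norm are $O(1/k^2)$. No restart, strong convexity or knowledge of the Lipschitz constant is needed. For small values of the sufficient decrease parameter, we show by examples that the exponent 2 cannot be improved. We also show that the rate can fall to $1/k$ for every $\sigma>1/2$, under the weak Wolfe conditions, and in three variables for every $\sigma>0$.

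*Keywords:* MPRP method; Wolfe line search; convex minimization; accelerated convergence; worst-case complexity.

## 1. Introduction

Conjugate gradient methods are usually much faster than steepest descent, at almost the same cost per iteration. Little of this advantage has been proved once the function is not quadratic and the line search is not accurate.

We are concerned with minimizing a function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ by an iteration $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The MPRP method of Zhang *et al.* (2006) takes $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k-\theta_{k+1}y_k,\qquad \beta_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \theta_{k+1}=\frac{g_{k+1}^Td_k}{\|g_k\|^2}.\tag{1.1}$$

Without the last term, this is the PRP method (Polak & Ribière, 1969; Polyak, 1969). The last term was added to obtain

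$$g_k^Td_k=-\|g_k\|^2\tag{1.2}$$

for all step lengths. Zhang *et al.* (2006) proved global convergence with an Armijo-type line search and reported good performance with Wolfe-type line searches. Li & Tian (2011) proved $n$-step quadratic convergence of a restarted version. Li & Zhou (2014) obtained a local R-linear rate under the standard Armijo condition.

The known global rates are less favourable. For strongly convex functions with condition number $\kappa$, Das Gupta *et al.* (2023) bounded the number of iterations of the PRP method with exact line search by $O(\kappa^2\log(1/\varepsilon))$. They also gave examples on which it does no better than steepest descent. Earlier negative examples for conjugate gradient methods are due to Nemirovski & Yudin (1983). Karimi & Vavasis (2021) obtained the accelerated rate $O(1/k^2)$ on convex functions by switching to the method of Nesterov (1983) whenever progress is insufficient. Problems in two variables have long served as a test case: the PRP method can cycle on a non-convex function in the plane, while the DFP method with first-local-minimizer steps converges there (Powell, 1984, 2000). To our knowledge, no rate better than that of steepest descent is known for the MPRP method with inexact line search on smooth convex functions, even for $n=2$.

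The purpose of this paper is to decide whether the third term in (1.1) preserves speed as well as descent. Let $f$ be convex with an $L$-Lipschitz gradient and minimum value $f^*$, and let its initial level set have diameter at most $D$. For $n=2$ and strong Wolfe steps with $\sigma<1/2$, we prove that

$$\min_{k\le N}\|g_k\|\le \frac{CLD}{N^2},\qquad f(x_N)-f^*\le\frac{CLD^2}{N^2},\tag{1.3}$$

where $C$ depends only on the line-search parameters. The worst-case error of steepest descent on the same class has order $LD^2/N$. The number $1/2$ is a true threshold, and (1.3) fails for $n=3$. The bounds count iterations, and we do not try to make $C$ small. Cutting-plane methods are faster still in the plane; the point of (1.3) is that it holds for the unaltered recurrence (1.1).

The proof has two parts. First, the recurrence does not allow the gradients to stay close to a line that misses the origin. Second, a convex function has only a limited number of places where they can leave such a line. The second part uses sections of convex functions (see Gutiérrez, 2001). It follows the idea of measuring a convex surface and its dual together, which is used in polytope approximation (Dudley, 1974; Arya *et al.*, 2012).

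In Section 2, we state the algorithm and its basic properties. In Section 3, we prove (1.3). In Section 4, we give the examples.

## 2. Algorithm

We use the line-search conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{2.1}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k.\tag{2.2}$$

They are the strong Wolfe conditions if $\sigma_1=\sigma_2=\sigma$, and the weak Wolfe conditions if $\sigma_2=\infty$. The approximate Wolfe conditions of Hager & Zhang (2005) have the form (2.2) with $\sigma_2=1-2\delta$.

**Algorithm 2.1 (MPRP method with Wolfe-type line search)**

**Step 0:** Given $0<\delta<\sigma_1<1$, $\sigma_2\ge0$ and $x_0$, set $d_0=-g_0$ and $k:=0$.

**Step 1:** If $g_k=0$, stop.

**Step 2:** Take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (2.1) and (2.2).

**Step 3:** Form $d_{k+1}$ by (1.1), set $k:=k+1$ and return to Step 1.

Such steps exist whenever $f$ is continuously differentiable and bounded below. By (1.2), condition (2.2) says that $-\sigma_1\le\theta_{k+1}\le\sigma_2$. We put

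$$\tau_k=1+\theta_{k+1}=\frac{y_k^Td_k}{\|g_k\|^2}>0,\qquad r_k=\frac{\|d_k\|}{\|g_k\|}\ge 1,\qquad u_k=\frac{\|y_k\|}{\|g_k\|}.$$

On a quadratic function, $\tau_k$ is the ratio of $\alpha_k$ to the exact step.

**Lemma 2.1** We have

$$y_k^Td_{k+1}=\theta_{k+1}\,y_k^Tg_k.\tag{2.3}$$

If $\tau_k\ge1/2$ and $g_{k+1}\neq0$, then

$$r_{k+1}\le2u_kr_k.\tag{2.4}$$

**Proof.** By (1.1),

$$y_k^Td_{k+1}=-y_k^Tg_{k+1}+\tau_ky_k^Tg_{k+1}-\theta_{k+1}\|y_k\|^2=\theta_{k+1}y_k^T(g_{k+1}-y_k),$$

which is (2.3). Next, $d_{k+1}=-g_{k+1}+Sg_{k+1}$, where $S=(d_ky_k^T-y_kd_k^T)/\|g_k\|^2$ is skew-symmetric with $\|S\|^2=u_k^2r_k^2-\tau_k^2$. Since $u_kr_k\ge\tau_k\ge1/2$, we get $r_{k+1}^2\le1+u_k^2r_k^2-\tau_k^2\le4u_k^2r_k^2$. □

**Remark 2.1** The PRP method need not even be a descent method under (2.1) and (2.2) when $\sigma_2>0$. For $f(x)=x^2/2$, it gives $g_1d_1=\theta_1^3g_0^2$, which is positive after any overshoot.

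**Remark 2.2** The convergence theorem of Zhang *et al.* (2006) uses the test $f(x_{k+1})\le f(x_k)-\delta\|s_k\|^2$. That test cannot lead to (1.3), whatever the directions, because it implies $\|x_N-x_0\|^2\le N(f(x_0)-f^*)/\delta$. For $f(x)=\delta\|x\|^2/(4N)$, this gives $f(x_N)\ge f(x_0)/4$.

## 3. Global rate of convergence

**Assumption A**

1. The function $f$ is convex, and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.
2. The level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ has diameter at most $D<\infty$.

Under this assumption, $f$ has a minimizer in $\Omega$, and

$$\|g(x)\|\le LD,\qquad f(x)-f^*\le D\|g(x)\|\qquad\forall x\in\Omega.\tag{3.1}$$

We also use the standard inequality $\|y_k\|^2\le Ly_k^Ts_k$ (Nesterov, 2004, Theorem 2.1.5).

Throughout this section, we suppose that Assumption A holds and that

$$n=2,\qquad \sigma_1<1/2,\qquad\sigma_2<1.\tag{3.2}$$

The letter $C$ denotes constants that depend only on $\delta$, $\sigma_1$ and $\sigma_2$. We allow any $d_0$ satisfying (1.2), so that the results can be applied from any iteration onwards. By (3.2), we have $1/2<\tau_k<2$ and

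$$|\theta_{k+1}|\le\gamma\min\{1,\tau_k\},\qquad\text{where }\gamma=\max\Big\{\frac12,\frac{\sigma_1}{1-\sigma_1},\sigma_2\Big\}<1.\tag{3.3}$$

Define

$$\hat g_k=g_k+\frac{y_k}{\tau_k},\qquad X_k=\frac{\|\hat g_k\|}{\|g_k\|},\qquad w_k=\frac{\|g_{k+1}\|}{\|g_k\|}.$$

The vector $\hat g_k$ is orthogonal to $d_k$. It is the gradient that linear interpolation predicts at the exact step. Since $g_{k+1}=\tau_k\hat g_k-\theta_{k+1}g_k$ and $y_k=\tau_k(\hat g_k-g_k)$, we have

$$|w_k-\tau_kX_k|\le|\theta_{k+1}|,\qquad u_k\le2(X_k+1),\qquad|w_k-1|\le u_k\le w_k+1.\tag{3.4}$$

Let $\eta\in(0,1/4)$ be a constant to be fixed below, and let $M=1/\eta$. An index $k$ with $g_{k+1}\ne0$ is called *flat* if there is a vector $e$ such that

$$e^Tg_{k+1}=1,\qquad|e^Ty_k|\le\eta,\qquad|e^Ty_{k+1}|\le\eta.\tag{3.5}$$

Otherwise, it is called a *corner*. A corner therefore satisfies

$$|e^Tg_{k+1}|\le M\max\{|e^Ty_k|,|e^Ty_{k+1}|\}\qquad\forall e\in\mathbb R^2.\tag{3.6}$$

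The first lemma shows that $X_k$ grows at flat indices, unless it is already large or the gradient hardly changes. Put $\lambda=2/(1+\gamma)\in(1,2)$.

**Lemma 3.1** For every $\bar u\in(0,1)$, there is an $\eta$, depending only on $\gamma$ and $\bar u$, such that every flat index $k$ with $u_k\ge\bar u$ satisfies

$$X_{k+1}\ge\lambda\min\{X_k,5\}.\tag{3.7}$$

**Proof.** We drop the index $k$, write $+$ for $k+1$ and put $\theta=\theta_{k+1}$. Let

$$V=\theta(y^Tg)g_++\|g_+\|^2y.$$

By (1.2) and (2.3), $V$ is orthogonal to $d_+$, and so is $\hat g_+$. Since $n=2$, the two vectors are linearly dependent. Hence, for the vector $e$ in (3.5),

$$|e^TV|\,\|\hat g_+\|=|e^T\hat g_+|\,\|V\|.\tag{3.8}$$

From (3.5), we get $e^T\hat g_+\ge1-2\eta$ and $|e^TV|\le|\theta|\|y\|\|g\|+\eta\|g_+\|^2$.

Write $a\wedge b$ for the determinant of two vectors. Since $g_++\theta g=\tau\hat g$ and $\hat g-g_+$ is a multiple of $y$,

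$$\frac{\|V\|^2}{\|g_+\|^2}=\big(y^T(g_++\theta g)\big)^2+(y\wedge g_+)^2=\tau^2(y^T\hat g)^2+(y\wedge\hat g)^2\ge\min\{1,\tau\}^2\|y\|^2\|\hat g\|^2.$$

We substitute these bounds into (3.8) and divide by $\min\{1,\tau\}\|g\|\|g_+\|\|y\|$. By (3.3), this gives

$$(\gamma+2\eta w^2/u)X_+\ge(1-2\eta)X.$$

By (3.4), $w^2/u\le1/u+2+u\le1/\bar u+4+2X$. The function $X\mapsto X/(a+bX)$ is increasing for $a,b>0$. Therefore

$$X_+\ge\frac{1-2\eta}{\gamma+2\eta(1/\bar u+14)}\min\{X,5\}.$$

As $\eta\to0$, the fraction tends to $1/\gamma>\lambda$. □

The next lemma charges almost all iterations to the corners. Let $\Gamma_k=\max\{\|g_k\|,\|g_{k+1}\|\}$.

**Lemma 3.2** The constant $\eta$ can be chosen, depending only on $\gamma$, so that the following holds. Suppose that $\|g_k\|\ge\varepsilon>0$ for $0\le k\le N$. Let $\Lambda=LD/\varepsilon$, and let $\mathcal C$ be the set of corners in $\{0,\dots,N-1\}$. Then

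$$N\le\log r_0+C(1+\log\Lambda)+C\sum_{k\in\mathcal C}\Big(1+\log\frac{\Gamma_k}{\varepsilon}\Big).\tag{3.9}$$

**Proof.** Let $\chi=(1-\gamma)/4$ and

$$h(X)=\log\frac{10}{\min\{10,\max\{X,\chi\}\}}.$$

This function is non-increasing, with values in $[0,\bar h]$, where $\bar h=\log(10/\chi)$. Choose $P>0$, then $Q>0$, and then $\bar u\in(0,1)$, so that each of the numbers

$$\log24-P\log\lambda,\qquad\log24+P\log13-Q\log\lambda,\qquad\log(2\bar u)+P\log2+Q\bar h\tag{3.10}$$

is at most $-1$. Take $\eta$ from Lemma 3.1. For $0\le k\le N$, define

$$\Psi_k=\log r_k+P\log(\|g_k\|/\varepsilon)+Qh(X_k)\ge0.$$

By (2.4),

$$\Psi_{k+1}-\Psi_k\le\log(2u_k)+P\log w_k+Q\big(h(X_{k+1})-h(X_k)\big).\tag{3.11}$$

Call a flat index *contracting* if $X_k<5$, and *expanding* otherwise. At a contracting index, (3.4) gives $u_k\le12$ and $w_k\le13$. There are three cases.

- If $X_k\le\chi$, then $w_k\le2\chi+\gamma=1/\lambda$ and $h(X_{k+1})\le h(X_k)$.
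- If $X_k>\chi$ and $u_k\ge\bar u$, then $h(X_{k+1})\le h(X_k)-\log\lambda$ by (3.7).
- If $u_k<\bar u$, then $w_k\le2$.

In these cases, the right side of (3.11) is bounded by the first, second and third number in (3.10), respectively. Thus $\Psi_{k+1}\le\Psi_k-1$ at every contracting index.

At an expanding index, $w_k\ge5\tau_k-|\theta_{k+1}|\ge2$. Hence $u_k\ge1$, and $X_{k+1}>5$ by (3.7). An expanding index is therefore never followed by a contracting one. It follows that the non-contracting indices split into blocks $\{i,\dots,j\}$, in which $i,\dots,j-1$ are expanding and either $j\in\mathcal C$ or $j=N-1$.

Consider such a block, and let $\ell=\log(\Gamma_j/\varepsilon)\ge0$. For $i\le k<j$, we have $w_k\ge2$ and $2u_k\le3w_k\le w_k^3$. The product of these $w_k$ is at most $\Gamma_j/\varepsilon$. Also, $2u_j\le4\Gamma_j/\varepsilon$. Consequently,

$$j-i\le\frac{\ell}{\log2},\qquad\Psi_{j+1}-\Psi_i\le(4+P)\ell+\log4+Q\bar h.$$

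Since $\Psi_N\ge0$, the number of contracting indices is at most $\Psi_0$ plus the total increase of $\Psi$ over the blocks. By (3.1), we have $\Psi_0\le\log r_0+C(1+\log\Lambda)$, and $\ell\le\log\Lambda$ for a block that ends at $N-1$. Adding the lengths of the blocks gives (3.9). □

It remains to count the corners. Let

$$Y_k=\max\{\|y_k\|,\|y_{k+1}\|\},\qquad E_k=y_k^Ts_k+y_{k+1}^Ts_{k+1}.$$

Then $Y_k\le LD$ and $Y_k^2/L\le E_k\le2LD^2$. At a corner, (3.6) gives

$$\|g_{k+1}\|\le MY_k,\qquad\Gamma_k\le(M+1)Y_k.\tag{3.12}$$

**Lemma 3.3** Let $Y,E>0$. The number of corners $k\in\mathcal C$ with $Y\le Y_k<2Y$ and $E/2<E_k\le E$ is at most $C(1+\sqrt{YD/E})$.

**Proof.** List these corners as $k_1<k_2<\cdots$. By (2.1), $f(x_i)-f(x_{i+1})\ge\delta\,y_i^Ts_i/2$. Each product $y_i^Ts_i$ occurs in at most two of the $E_k$. Hence

$$f(x_{k_a+1})-f(x_{k_{a+m}+1})\ge\delta(m-1)E/8.$$

Fix a constant $m$ with $\delta(m-1)/8>2(6M+5)$, and let $K=\{k_{m+1},k_{2m+1},\dots\}$. It suffices to bound $|K|$. The values $f(x_{k+1})$, $k\in K$, differ from each other and from $f(x_0)$ by more than $2(6M+5)E$.

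We first associate disjoint subsets of $\Omega$ with these indices. For $k\in K$, put $z=x_{k+1}$, $p=(g_k+g_{k+1}+g_{k+2})/3$ and

$$\varphi(x)=f(x)-f(z)-p^T(x-z),\qquad S_k=\{x\mid\varphi(x)\le E\}.$$

By (3.12), $\|p\|\le2(M+1)Y$. For $i\in\{k,k+1,k+2\}$, convexity gives

$$f(z)-f(x_i)-g_i^T(z-x_i)\le(g_{k+1}-g_i)^T(z-x_i)\le E.$$

Together with $f(x)\ge f(x_i)+g_i^T(x-x_i)$, this yields

$$(g_i-p)^T(x-z)\le\varphi(x)+E\qquad\forall x.$$

The three left sides sum to zero. Thus $\varphi\ge-E$, and for $x\in S_k$ each left side lies in $[-4E,2E]$. In particular,

$$|y_k^T(x-z)|\le6E,\qquad|y_{k+1}^T(x-z)|\le6E\qquad\forall x\in S_k.\tag{3.13}$$

By (3.6), we obtain $|g_{k+1}^T(x-z)|\le6ME$. It follows that $|p^T(x-z)|\le(6M+4)E$ and $|f(x)-f(z)|\le(6M+5)E$ on $S_k$. The sets $S_k$, $k\in K$, are therefore disjoint compact convex subsets of $\Omega$.

Let $y$ be the longer of $y_k$ and $y_{k+1}$. One of its coordinates has modulus at least $Y/2$. After discarding at most half of $K$ and exchanging the axes if necessary, we may assume that this is the second coordinate for every $k\in K$. Let $b_k>0$ be the length of the projection of $S_k$ onto the first axis. We bound the $b_k$ in two ways.

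By (3.13), every vertical chord of $S_k$ has length at most $24E/Y$. On the set $S_k'=(z+S_k)/2$, we have $\varphi\le E/2$. Suppose that a vertical line meets $S_k'$. Since $\varphi=E$ at both ends of its chord in $S_k$, the derivative $\partial_2\varphi$ is at most $-Y/48$ at the lower end and at least $Y/48$ at the upper end. So, on this chord, $\partial_2f$ takes every value in an interval of length $Y/24$ contained in $[-(2M+3)Y,(2M+3)Y]$.

Now $\partial_2f$ is non-decreasing along the line, and the chords for different $k$ are disjoint. The corresponding intervals thus have disjoint interiors, and the line meets at most $48(2M+3)$ of the sets $S_k'$. Integrating over the vertical lines gives

$$\sum_{k\in K}b_k\le CD.\tag{3.14}$$

Next, let $c_k=\min\{E/b_k,Y\}$. Let $T_k$ be the open parallelogram with vertices $p\pm y/6$ and $p\pm(c_k,0)$. Its area is at least $c_kY/6$, and it lies in the disc of radius $(2M+3)Y$ about the origin. If $q\in T_k$, then $(q-p)^T(x-z)<E$ on $S_k$, by (3.13) and the definition of $b_k$. Hence the convex function $f(x)-q^Tx$ is strictly larger on the boundary of $S_k$ than at $z$. It therefore has a minimizer, and all its minimizers lie in $S_k$. This shows that the $T_k$ are disjoint. Comparing areas gives

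$$\sum_{k\in K}c_k\le CY.\tag{3.15}$$

By (3.15), at most $C$ indices have $c_k=Y$. For the set $K'$ of the other indices, (3.14) and (3.15) give

$$|K'|^2\le\sum_{k\in K'}b_k\sum_{k\in K'}\frac1{b_k}\le\frac{CDY}{E}.\qquad\square$$

We can now prove the main result.

**Theorem 3.4** Let Assumption A and (3.2) hold. If $\|g_k\|\ge\varepsilon>0$ for $0\le k\le N$, then

$$N\le\log r_0+C\sqrt{LD/\varepsilon}.\tag{3.16}$$

In particular, Algorithm 2.1 satisfies (1.3) for every $N\ge1$ for which $x_N$ is defined.

**Proof.** By (3.1), $\Lambda=LD/\varepsilon\ge1$. By (3.12), each $k\in\mathcal C$ has $Y\le Y_k<2Y$ for some $Y=2^i\varepsilon/(M+1)$ with an integer $i\ge0$. Its term in the sum in (3.9) is then at most $C(1+i)$.

Since $E_k\ge Y^2/L$, we also have $E/2<E_k\le E$ for some $E=2^jY^2/L$ with an integer $j\ge0$. The bounds $Y_k\le LD$ and $E_k\le2LD^2$ show that $i,j\le C(1+\log\Lambda)$. By Lemma 3.3, at most $C(1+2^{-(i+j)/2}\sqrt\Lambda)$ corners belong to the pair $(i,j)$. Thus (3.9) gives

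$$N\le\log r_0+C(1+\log\Lambda)^3+C\sqrt\Lambda\sum_{i,j\ge0}(1+i)2^{-(i+j)/2}\le\log r_0+C\sqrt\Lambda.$$

In Algorithm 2.1, $r_0=1$. If $\min_{k\le N}\|g_k\|>0$, we take it as $\varepsilon$ and obtain the first bound in (1.3); otherwise that bound is trivial. The second bound follows from (3.1), because $\{f(x_k)\}$ is decreasing. □

**Corollary 3.5** If, in addition, $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then Algorithm 2.1 at least halves $f(x_k)-f^*$ in every $C\sqrt\kappa$ iterations.

**Proof.** By (2.4), $r_{k+1}\le2\tau_k\|y_k\|\|s_k\|/(y_k^Ts_k)\le4\kappa$. Let $\Delta=f(x_k)-f^*$. Apply (3.16) starting from $x_k$, with $D^2=8\Delta/\mu$ and $\varepsilon=\Delta/(2D)$. Then $LD/\varepsilon=16\kappa$, and the claim follows from (3.1). □

## 4. Worst-case examples

In this section, we show that Theorem 3.4 is sharp in several respects. We construct a slow orbit and then modify the function so that the first steps lead to it. A similar device is used for subspace methods by Kuruzov *et al.* (2026). Auxiliary symbols are defined afresh in each example.

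**Lemma 4.1** Let $f$ be convex with an $L$-Lipschitz gradient, and let $\|\nabla f\|\le G$.

(i) Let $\ell$ be affine with $\|\nabla\ell\|\le G$, and let $b=\ell(\bar x)-f(\bar x)>0$. Put

$$F=f+H(\ell-f),\qquad H(t)=\int_0^t\min\{1,\max\{0,s/b\}\}\,ds.$$

Then $F$ is convex, $\|\nabla F\|\le G$, $\nabla F$ is $(L+4G^2/b)$-Lipschitz and $F\le\max\{f,\ell\}$. Wherever $\ell\le f$, we have $F=f$ and $\nabla F=\nabla f$. Moreover, $F(\bar x)=(f(\bar x)+\ell(\bar x))/2$ and $\nabla F(\bar x)=\nabla\ell$.

(ii) If $R\ge G/L$, then $f(x)+\frac L2\max\{0,\|x-x_0\|-R\}^2$ satisfies Assumption A with constants $2L$ and $8R$.

**Proof.** For (i), the function $(s,t)\mapsto s+H(t-s)$ is convex, and it is non-decreasing in $s$. So $F$ is convex. The other claims follow from the definition of $H$ and from $\nabla F=(1-H')\nabla f+H'\nabla\ell$. For (ii), note that $\frac L2(t-R)^2>Gt$ when $t\ge4R$. □

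We shall apply (i) when there is a point $x'$ with $\ell(x')=f(x')$ and $\nabla f(x')^T(\bar x-x')=0$. Then $f(\bar x)\ge f(x')$, so that

$$F(\bar x)-F(x')\ge-\tfrac12\nabla F(\bar x)^T(x'-\bar x).\tag{4.1}$$

The step from $\bar x$ to $x'$ is therefore exact for $F$ and satisfies (2.1) for $\delta\le1/2$.

**Theorem 4.2** Suppose that one of the following holds:

(a) $n=2$, $\sigma_1>1/2$ and $\delta\le1/2$;

(b) $n=3$ and $\delta\le1/2$;

(c) $n=2$, $\sigma_2=\infty$ and $\delta\le\sigma_1/3$.

Then there is a constant $c_0>0$ such that, for every large $N$, some function satisfying Assumption A and some run of Algorithm 2.1 have $f(x_N)-f^*\ge c_0LD^2/N$.

**Proof.** It suffices to find one convex function with a bounded Lipschitz gradient, and an infinite run with bounded steps along which the function decreases by a fixed amount every few iterations. Lemma 4.1(ii), with a radius $R=O(N)$ that includes $x_0,\dots,x_{2N}$, then gives $LD^2=O(N^2)$. Meanwhile, $f(x_N)-f(x_{2N})$ is at least a positive multiple of $N$.

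We start from a function $f(\xi,z)=\phi(\xi)+z$, where $\xi\in\mathbb R^{n-1}$. Write $g_k=(v_k,1)$ and $d_k=(p_k,-q_k)$. For $n=2$, relations (1.1), (1.2) and (2.3) give

$$q_k=1+v_k^2+v_kp_k,\qquad q_{k+1}=1+\beta_{k+1}q_k,\qquad p_{k+1}=\theta_{k+1}v_k.\tag{4.2}$$

In cases (a) and (b), $\phi$ is convex with a bounded 1-Lipschitz gradient, and $\phi(\xi)=\|\xi\|^2/2$ on a ball that contains all the $v_k$. Thus $x_k=(v_k,z_k)$. We first construct the iterates for $k\ge1$, with $\theta_{k+1}=-\vartheta\in[-\sigma_1,0)$. These steps satisfy (2.1), because the decrease of a quadratic is $(1-\tau_k/2)\alpha_k\|g_k\|^2$.

*The orbit in case (a).* Take $\nu<1$ close to 1, and put $\vartheta=1/(1+\nu)$. Define $0<a<b$ by

$$a^2+b^2=\frac{2\nu}{1-\nu},\qquad 2ab=(1+\nu)(b^2-a^2).$$

Then $a(a+b)=\nu(1+b^2)$ and $b(b-a)=\nu(1+a^2)$. Hence the 4-periodic sequence with $(v_1,v_2,v_3,v_4)=(b,-a,-b,a)$ satisfies

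$$v_{k-1}(v_k-v_{k+1})=\nu(1+v_k^2).$$

If $p_k=-\vartheta v_{k-1}$, the step to $v_{k+1}$ has positive length and $\tau_k=\vartheta\nu=1-\vartheta$. By (4.2), $p_{k+1}=-\vartheta v_k$. So $p_1=-\vartheta a$ starts a periodic orbit, and $q_k>0$ along it.

*The orbit in case (b).* Take $\vartheta>0$ small. Let $\|v_k\|^2=(1-\vartheta)/\vartheta$, and obtain $v_{k+1}$ by rotating $v_k$ through the angle $\arccos(\vartheta/(1+\vartheta))$. Put $z_k=-k/\vartheta$, $\alpha=2/(1+\vartheta)$ and $d_k=s_k/\alpha$. Direct calculation gives

$$\|g_k\|^2=-g_k^Td_k=1/\vartheta,\qquad\theta_{k+1}=-\vartheta,\qquad\beta_{k+1}=1-\alpha\vartheta.$$

Relation (1.1) then reduces to $v_{k+2}+v_k=(2-\alpha)v_{k+1}$, which holds.

*The first step in cases (a) and (b).* The vector $m=d_1+g_1$ is orthogonal to $g_1$. Define

$$g_0=-\frac{\|g_1\|^2}{\|m\|^2}\,m=(\bar v,\bar h),\qquad x_0=x_1+g_0,\qquad\ell(x)=f(x_1)+g_0^T(x-x_1).$$

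With $d_0=-g_0$, we get $\theta_1=0$ and $\beta_1d_0=m$, so (1.1) produces $d_1$. Also, $\ell(x_0)-f(x_0)\ge\|g_0\|^2/2$. By Lemma 4.1(i) and (4.1), it remains to check that $\ell(x_k)\le f(x_k)$ for $k\ge2$. This is the inequality

$$\bar v^T(v_k-v_1)+\tfrac12(\|v_1\|^2-\|v_k\|^2)\le(\bar h-1)(z_1-z_k).\tag{4.3}$$

In case (a), put $t=b-\vartheta a$. Then $g_0=(-1/t,b/t)$, $q_1=1+bt$ and $\alpha_1=(a+b)/(\vartheta a)$. The left side of (4.3) is at most $2b/t+b^2/2$. The right side is at least $(\vartheta a/t)\alpha_1q_1\ge b^2$. Since $bt\to\infty$ as $\nu\to1$, (4.3) holds for $\nu$ close to 1.

In case (b), we have $\bar v=O(\vartheta^{1/2})$ and $\bar h\to2$ as $\vartheta\to0$. The left side of (4.3) stays bounded, while $z_1-z_k\ge1/\vartheta$. So (4.3) holds for small $\vartheta$.

*Case (c).* Define $a>1$ by $1+a^2=2/\sigma_1$. Take $B$ large, put $q=1+B(a+B)/(1+a^2)$, and let $c$ be the smaller root of $c(B-c)q=1+B^2$. Then $Bc\to1+a^2$ as $B\to\infty$. Let $\phi'$ equal $-B$ on $(-\infty,-B^{-2}]$, $-c$ on $[0,1-B^{-2}]$ and $a$ on $[1,\infty)$, and interpolate linearly in between.

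Let the first coordinate of $x_k$ cycle through $1,-B^{-2},0$, so that $v_k$ cycles through $a,-B,-c$. Starting from $d_0=-g_0$, (4.2) gives $q_1=q$, $q_2=0$ and $d_3=-g_3$. It also gives

$$p_0=-a,\qquad p_1=\frac{1+B^2-q}{B}>0,\qquad p_2=\frac{1+c^2}{c}>0,$$

so the three step lengths are positive. We have $\theta_1>0$, $\theta_3>0$ and $\theta_2\to-\sigma_1/2$ as $B\to\infty$.

Finally, consider the ratios $(f(x_k)-f(x_{k+1}))/(\alpha_k\|g_k\|^2)$. The first tends to $1/(1+a^2)=\sigma_1/2$. The second is at least $q/(1+B^2)$, which tends to $\sigma_1/2$. The third equals $(\phi(0)-\phi(1))/c$, which tends to 1. Hence (2.1) and (2.2) hold for large $B$. □

**Remark 4.1** On $\xi^2/2+z$, steepest descent with exact line search generates $x_k=((-1)^k,-2k)$ from $x_0=(1,0)$. The same argument gives the lower bound $c_0LD^2/N$ for that method in the plane.

Our last example shows that the exponent in (1.3) is exact.

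**Theorem 4.3** Let $n=2$ and $\delta\le1/3$. There is a constant $c_0>0$ such that, for every large $N$, some function satisfying Assumption A and some run of Algorithm 2.1, whose first $N$ steps are exact, have $f(x_N)-f^*\ge c_0LD^2/N^2$.

**Proof.** Let $A=(161+56\sqrt7)/9\approx34.351$, so that $9(A-7)^2=196A$. Define 4-periodic sequences by

$$(a_1,\dots,a_4)=(4,7,A,7),\qquad(\omega_1,\dots,\omega_4)=t\,\big(12,-28,\tfrac97(A-7),9\big).$$

Here $t\approx1.000156$ is the non-zero solution of $\sum_{k=1}^4\omega_k(2a_k-\omega_k)=0$. These sequences satisfy

$$(a_k-a_{k+1})\omega_{k+1}=a_{k+1}\omega_k.\tag{4.4}$$

For $k\ge2$, define

$$\pi_2=0,\quad\pi_{k+1}=\pi_k+\omega_k,\quad\xi_k=\pi_k+a_k,\quad m_k=\xi_{k+1}-\xi_k,\quad\zeta_{k+1}=\zeta_k-\pi_{k+1}m_k.$$

The numbers $h_k=\zeta_k+\xi_k^2/2$ satisfy $2(h_{k+1}-h_k)=a_{k+1}^2-(\omega_k-a_k)^2$. They are 4-periodic by the choice of $t$. We choose $\zeta_2$ so that $h_3=0$.

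Let $\phi'$ equal $1/A$ on $(-\infty,0]$, $1/7$ on $[22,25]$ and $1/4$ on $[30,\infty)$, and interpolate linearly in between. To two decimal places, we have the following values.

| $k \bmod 4$ | $h_k$ | $m_k$ | $m_k+\phi(h_k)-\phi(h_{k+1})$ | $m_k\omega_k/a_k$ |
|---|---|---|---|---|
| 1 | 30.16 | 15.00 | 16.36 | 45.01 |
| 2 | 22.65 | −0.65 | 1.33 | 2.61 |
| 3 | 0 | 7.82 | 5.62 | 8.01 |
| 0 | 24.16 | 6.00 | 4.86 | 7.72 |

In particular, $\phi'(h_k)=1/a_k$. Let $\psi(s)=s^2/2$ for $|s|\le16$, continued by its tangent lines. Put

$$f(\xi,z)=-\frac{\xi}{N}+\frac1{N^2}\phi\big(N^2(z+\psi(\xi))\big),\qquad x_k=\Big(\frac{\xi_k}{N},\frac{\zeta_k}{N^2}\Big)\quad(2\le k\le N).$$

The function $f$ is convex. Its gradient is $O(1)$ and has Lipschitz constant $O(N^2)$. For large $N$, $\|\nabla f\|\le1$ where $|\xi|\le3$.

We have $g_k=(\pi_k/N,1)/a_k$, so $g_{k+1}^Ts_k=0$. By (4.4), $y_k$ is parallel to $g_{k+2}$, so $y_k^Ts_{k+1}=0$. The last two columns of the table are $N^2(f(x_k)-f(x_{k+1}))$ and $-N^2g_k^Ts_k$. These steps are therefore exact descent steps that satisfy (2.1), and $f(x_N)\ge f(x_2)-17/N$.

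We now add two points in front. Note that $g_2=(0,1/7)$ and $\pi_3<0$. Put $x_1=x_2-(1,0)$ and $g_1=g_2+\mu g_3$, where $\mu>0$ is chosen so that the first coordinate of $g_1$ is $-2$. Its second coordinate then has order $N$. Let $\ell_1(x)=f(x_2)+g_1^T(x-x_2)$. Then $\ell_1(x_1)-f(x_1)\ge1$. For $k\ge3$, we have

$$g_3^T(x_k-x_2)=g_3^T(x_k-x_3)\le f(x_k)-f(x_3)\le0.$$

Hence $\ell_1(x_k)\le f(x_k)$ for $2\le k\le N$. Let $F_1$ be given by Lemma 4.1(i) for $f$, $\ell_1$ and $\bar x=x_1$. Then $F_1(x_1)\le f(x_2)+3/2$.

Next, let $g_0$ be the vector orthogonal to $g_1$ whose first coordinate is $-2$. Its second coordinate is $O(1/N)$. Put $x_0=x_1+g_0$ and $\ell_0(x)=F_1(x_1)+g_0^T(x-x_1)$. We have $\ell_1(x_0)=\ell_1(x_1)$ and $|f(x_0)-f(x_1)|\le\|g_0\|$. Therefore

$$\ell_0(x_0)-F_1(x_0)\ge\|g_0\|^2-\|g_0\|\ge2.$$

Let $x^\sharp=x_2-(0,1)$. Since $\xi_k\ge\xi_2-1$, at $x^\sharp$ and at $x_2,\dots,x_N$ we have

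$$\ell_0\le f(x_2)-\tfrac12+O(1/N).$$

So $\ell_0(x_k)\le F_1(x_k)$ for $1\le k\le N$, when $N$ is large. Let $F$ be given by Lemma 4.1(i) for $F_1$, $\ell_0$ and $\bar x=x_0$. Its gradient is $O(N)$ and has Lipschitz constant $O(N^2)$.

For $F$, all the steps are exact and satisfy (2.1), by (4.1) and the table. We have $s_0=-g_0$, and $y_k^Ts_{k+1}=0$ also holds for $k=0,1$. By (2.3), $d_{k+1}$ and $s_{k+1}$ are descent directions orthogonal to the same non-zero vector $y_k$. Thus $s_{k+1}$ is a positive multiple of $d_{k+1}$, and $x_0,\dots,x_N$ is a run of Algorithm 2.1.

Finally, $f$, $\ell_1$ and $\ell_0$ are all at most $f(x_2)-1/A$ at $x^\sharp$. Hence $F(x_N)-F(x^\sharp)\ge1/A-17/N$. Lemma 4.1(ii) with $R=O(1)$ gives $LD^2=O(N^2)$ and completes the proof. □

**Remark 4.2** For the strong Wolfe conditions in the plane with $\delta\le1/3$, the worst-case error thus has order exactly $LD^2/N^2$ when $\sigma<1/2$, and at least $LD^2/N$ when $\sigma>1/2$. We have not decided the boundary case $\sigma_1=1/2$, nor found the largest finite $\sigma_2$ for which (1.3) holds.
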